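# The memory cost of exploration-proof recurrent Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular recurrent Q-learning (RQL) converges in partially observable Markov decision processes (POMDPs), but its limit depends on the exploration policy. This paper determines how many agent states are needed for the learnt policy to be optimal under every exploration policy. Consider problems with horizon $T$, at most $K$ actions, and an optimal controller with at most $K$ states and a constant action gap. The worst-case answer is $K^{T/2}$, up to polynomial factors. The lower bound holds even when a constant action is optimal. In the same example, $O(T)$ states suffice under uniform exploration, while a recurrent approximate information state needs about $K^T$. It is also shown that, up to logarithmic factors, representations of polynomial size can tolerate a relative change of order $1/T$ in the law of an exploration episode, and no more.

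## 1 Introduction

An agent in a partially observed environment usually compresses its history into a recursively updated agent state. RQL applies Q-learning to this state as though it were Markov. Seyedsalehi et al. [SASM23] proved that tabular RQL converges to the solution of an averaged model, whose weights come from the exploration policy. They also bounded the loss of the limit by approximate information state (AIS) errors [SSSM22].

A good AIS makes the choice of exploration policy harmless. Histories with the same agent state make almost the same predictions, so their weights hardly matter. This is useful because exploration changes during training and is rarely known when a representation is chosen. However, an AIS must predict the consequences of every action, including those that a good policy never takes.

We ask what this robustness costs by itself. *How large must a recurrent representation be for RQL to learn an optimal policy under every exploration policy?*

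**Review of work on representations for Q-learning.** The dependence of the limit on exploration was observed in [SJJ94] and is illustrated for periodic agent states in [SGM24]. Sufficient conditions for a good limit include small AIS errors [SASM23, SGM24] and filter stability [KY23]. A modified algorithm with a different sufficient condition is given in [EVM26]. Failures of particular memory architectures appear in [TVK+20], and the memory needed for control, rather than learning, is studied in [KES26].

The closest work concerns aggregation by value. Q-learning is sound if the agent state determines the optimal Q-function [LWL06, MH18]. Hutter [Hut16] showed that quantizing this function gives a near-optimal aggregation whose size is independent of the environment, whatever weights are placed on histories. For a fixed action set, that size is polynomial in the effective horizon and the inverse accuracy. Such an aggregation need not be recursively updateable. We know of no earlier lower bound that separates learning from control over all recurrent representations.

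**Contributions.** First, we prove upper and lower bounds on the size of exploration-proof representations that match up to polynomial factors. The lower bound shows that Hutter's theorem has no recurrent counterpart. A single POMDP exhibits all of the following sizes.

| Requirement | States per step |
|---|---|
| Represent an optimal policy | $1$ |
| Q-learning, any exploration, non-recurrent features | at most $3$ |
| RQL, uniform exploration | $O(T)$ |
| **RQL, any exploration** | $K^{T/2}$, up to polynomial factors |
| Recurrent AIS with reward error below $1/4$ | $K^{T}$, up to polynomial factors |

Second, we find how much uncertainty about exploration a polynomial representation can tolerate. Changing the action probabilities at a single step by $\mathrm{polylog}(T)/T$ can defeat every such representation.

## 2 Background

**POMDPs.** We consider finite episodic POMDPs with horizon $T\ge4$, states $S_t$, observations $Y_t$, actions $A_t\in\mathcal A$, and rewards $R_t=r_t(S_t,A_t)$. The dynamics may depend on $t$. The optimal value functions at a belief $b$ are $V_t^\star(b)$ and $Q_t^\star(b,a)$. They are maxima of linear functions of $b$, hence convex. Their values at a history are their values at its posterior belief.

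**Representations and controllers.** A *representation* is a deterministic recursion
$$Z_1=f_1(Y_1),\qquad Z_{t+1}=f_{t+1}(Z_t,A_t,Y_{t+1}).$$
Its *size* is the largest number of reachable values of $Z_t$ at any one step. It may be designed with full knowledge of the POMDP. A *controller* is a representation together with maps $g_t$ from its states to actions.

**Recurrent Q-learning.** An *exploration policy* $\mu$ assigns probabilities $\mu_t(a\mid z)>0$ to all actions. The uniform policy is denoted by $\mu^0$. RQL keeps one table per step and runs on independent episodes, with learning rates equal to inverse visit counts. By the strong law of large numbers and backward induction, its reachable entries converge almost surely to
$$Q_t^\mu(z,a)=\mathbb E_\mu\Big[R_t+\max_{a'}Q_{t+1}^\mu(Z_{t+1},a')\,\Big|\,Z_t=z,\ A_t=a\Big],\qquad Q^\mu_{T+1}=0.\tag{1}$$
This is the episodic form of the limits in [SASM23, Theorem 2] and [SGM24, Theorem 1].

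**Definition 1.** RQL *succeeds* under $\mu$ if the greedy policy of $Q^\mu$ is optimal in the POMDP. A representation is *exploration-proof* if RQL succeeds under every exploration policy.

All results below hold for every tie-breaking rule.

**Remark 1.** To obtain a discounted continuing problem, concatenate episodes, use the agent state $(t,Z_t)$, and multiply the step-$t$ reward by $\gamma^{1-t}$. The fixed point $Q_\xi^\star$ of [SASM23] is then $\gamma^{1-t}Q_t^\mu$ plus a constant depending on $t$. The greedy policy is unchanged.

## 3 Theoretical results

We work under two assumptions.

- **(A1)** Along every feasible trajectory, each sum of consecutive rewards lies in $[-1,1]$.
- **(A2)** There is a controller of size $m$ with gap $\Delta\in(0,1]$. That is, at every history $h$ that it reaches with positive probability, every action $a$ other than its own satisfies $Q_t^\star(h,a)\le V_t^\star(h)-\Delta$.

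The controller in (A2) is optimal. Throughout, $|\mathcal A|\geq2$ and
$$K=\max\{m,|\mathcal A|\},\qquad n=\lfloor (T-1)/2\rfloor.$$

### 3.1 Establishing the size of exploration-proof representations

**Theorem 1.**

- **(a) Upper bound.** Under (A1)–(A2), there is an exploration-proof representation of size at most $(m+1)(8/\Delta+2)\,T\,K^n$.
- **(b) Lower bound.** For every $K\ge2$ and $T\ge4$, there is a POMDP with $K$ actions, satisfying (A1)–(A2) with $m=1$ and $\Delta=1/4$, in which every exploration-proof representation has size at least
$$\frac{K^n}{3n\log_2K+3}.$$
Every smaller representation loses $1/4$ under some exploration policy.
- **(c) Comparison with AIS.** In the same POMDP, suppose that a function of $(t,Z_t,A_t)$ predicts the expected reward at every history with error less than $1/4$. Then the representation has size at least $K^{T-2}/(2T\log_2K+2)-1$.

*Proof outline.* Part (a) is proved in Section 4. The representation discards what it has recorded only once, halfway through the episode.

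For (b), every suboptimal action sequence takes out loans that are repaid before the episode ends. If histories with different debts merge, a suitable exploration policy makes (1) combine the larger loan with the smaller repayment. We choose the debts at random. A small representation must merge many histories in the first half of the episode. Each later merge must then respect the debts of all of them, which is almost never possible. The continuations in the second half therefore stay separate. Appendix B gives the details and proves (c). ∎

**Remark 2.** The failure in (b) occurs in the limit, after every reachable table entry has been visited infinitely often. The proof needs only exploration policies whose action probabilities are all at least $c/(KT^4)$, for an absolute constant $c>0$.

The POMDP in (b) has exponentially many latent states. Exponential memory is also needed in small models.

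**Proposition 1.** There is a POMDP with two actions and $O(T)$ latent states per step, satisfying (A1)–(A2) with $m=1$ and $\Delta=1/T$, in which every exploration-proof representation has size at least $2^{(T-3)/4}$.

The proof is in Appendix C.

### 3.2 Characterizing the tolerance of small representations

Call $\mu$ *$\kappa$-close to uniform* if the probability of every feasible episode under $\mu$ is within a factor $e^{\pm\kappa}$ of its probability under $\mu^0$.

**Theorem 2.**

- **(a) Upper bound.** Assume (A1)–(A2), and let $\kappa\le p\Delta/(32T)$ for an integer $p\ge1$. There is a representation of size at most
$$(m+1)(8T/\Delta+2)\,p\,K^{p-1}$$
on which RQL succeeds under every policy that is $\kappa$-close to uniform.
- **(b) Lower bound.** Let $1/T\le\Delta\le1/4$ and $0<\kappa\le1$. There is a POMDP with two actions and $O(T)$ latent states per step, satisfying (A1)–(A2) with $m=1$, with the following property. If RQL succeeds on a representation of size $N$ under every policy that is $\kappa$-close to uniform, then
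$$\log(4N)\ge\frac1{270}\Big(\frac{\kappa T}{\Delta}\Big)^{1/4}.$$
This holds even if success is required only for policies that differ from $\mu^0$ at one step at most.

*Proof outline.* Part (a) is proved in Section 4. For (b), early actions set keys that determine the signs of later loans. A small representation forgets most of the keys and most of the borrowing decisions. Biasing one forgotten key creates a small fictitious profit in each round of borrowing, and the maximization in (1) accumulates these profits. Appendix C gives the details. ∎

**Remark 3.** Taking $p=1$ shows that $O(mT/\Delta)$ states tolerate $\kappa=\Delta/(32T)$. By (b), the required size is superpolynomial once $\kappa T/(\Delta\log^4T)\to\infty$. The threshold is therefore $\Delta/T$, up to logarithmic factors.

## 4 RQL with a value register

### 4.1 A condition for success

Define a *label* $C_t$ as follows. It equals the state of the controller in (A2) if all earlier actions agree with that controller, and it equals $\bot$ otherwise. The label is recursively updateable.

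For reachable states and transitions, let
$$b^\mu(z)=\mathbb P_\mu(S_t=\cdot\mid Z_t=z),\qquad b^\mu(z,a,z')=\mathbb P_\mu(S_{t+1}=\cdot\mid Z_t=z,A_t=a,Z_{t+1}=z').$$
The *defect* $e_{t+1}^\mu$ is the largest difference in $V_{t+1}^\star(b^\mu(z,a,z'))$ between two transitions that enter the same state $z'$.

**Lemma 1.** If $Z_t$ determines $C_t$ at every step and $\sum_{t=2}^Te_t^\mu<\Delta/2$, then RQL succeeds under $\mu$.

The proof is in Appendix A.

### 4.2 Constructing the representation

The construction adapts Hutter's quantization of values [Hut16] to a recursion. Fix a precision $\eta>0$ and a set of steps called *checkpoints*. Let $Z_1=C_1$. If $t+1$ is not a checkpoint, set
$$Z_{t+1}=(Z_t,A_t,C_{t+1}).$$
If it is a checkpoint, set
$$Z_{t+1}=\Big(C_{t+1},\ \Big\lfloor\eta^{-1}V_{t+1}^\star\big(\mathbb P_{\mu^0}(S_{t+1}=\cdot\mid Z_t,A_t,C_{t+1})\big)\Big\rfloor\Big).$$

Away from checkpoints, each state has one incoming transition, so the defect is zero for every $\mu$. Given $(Z_t,A_t)$, the variables $Z_{t+1}$ and $C_{t+1}$ determine each other. Hence the defect at a checkpoint is less than $\eta$ under $\mu^0$.

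By (A1), a checkpoint has at most $(m+1)(2/\eta+2)$ states. Any state has at most $(j+1)K^j$ descendants after $j$ steps without a checkpoint. Indeed, there are at most $j+1$ choices for when, if ever, the actions leave the controller. Each step then has at most $m$ possible labels or at most $|\mathcal A|$ possible actions.

*Proof of Theorem 1(a).* Use $\eta=\Delta/4$ and a single checkpoint at step $T-n$. Before the checkpoint, $Z_t$ determines all earlier agent states and actions. The factors $\mu_\tau(a_\tau\mid z_\tau)$ therefore cancel in Bayes' formula for the transitions into the checkpoint. So its defect does not depend on $\mu$, and Lemma 1 applies to every exploration policy. Each step is at most $n$ steps after step 1 or after the checkpoint, which gives the size bound. ∎

*Proof of Theorem 2(a).* Use $\eta=\Delta/(4T)$ and checkpoints $1+p,1+2p,\dots$. If $\mu$ is $\kappa$-close to uniform, each conditional probability under $\mu$ is at least $e^{-2\kappa}$ times its value under $\mu^0$. Corresponding beliefs are thus within $4\kappa$ in $\ell_1$, and by (A1) their optimal values are within $4\kappa$.

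Each checkpoint therefore has defect less than $\eta+8\kappa$. There are fewer than $T/p$ checkpoints, so the total defect is less than $\Delta/2$. Lemma 1 and the count above complete the proof. ∎

## 5 Conclusion

Robustness to exploration can be exponentially more expensive than either control or learning under a known exploration policy. A full AIS is not necessary for this robustness, but in the worst case the best alternative only halves the number of bits. Small value-based representations exist, but they must be matched to the exploration policy very accurately.

## A Proof of Lemma 1

Fix a step $t$ and a label $c\ne\bot$. Let $\mathcal B_{t,c}$ be the convex hull of the posterior beliefs of histories with this label. The value of continuing the controller from $c$ is linear in the belief. It is at most $V_t^\star$, and it equals $V_t^\star$ at each of these posteriors. Convexity of $V_t^\star$ and $Q_t^\star$ then gives two facts on $\mathcal B_{t,c}$:

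1. $V_t^\star$ equals the controller's value, and in particular is linear.
2. $Q_t^\star(b,a)\le V_t^\star(b)-\Delta$ for $a\ne g_t(c)$.

If a state has label $c$, then its belief and the beliefs of its incoming transitions lie in $\mathcal B_{t,c}$.

Drop the superscript on beliefs, and put $E_t=\sum_{\tau>t}e_\tau^\mu$. We show by backward induction that
$$Q_t^\mu(z,a)\le Q_t^\star(b(z),a)+E_t\quad\text{for all }z,a,\tag{2}$$
$$Q_t^\mu(z,g_t(c))\ge V_t^\star(b(z))-E_t\quad\text{if $z$ has label }c\ne\bot.\tag{3}$$
Both hold with equality at $t=T$.

For the induction step, note that $b(z')$ is a mixture of the beliefs of the transitions entering $z'$. Therefore
$$V_{t+1}^\star(b(z'))\le V_{t+1}^\star(b(z,a,z'))+e_{t+1}^\mu.$$
Also, $b(z,a,z')$ is a mixture of Bayes updates of $b(z)$, over the observations that lead to $z'$. By convexity,
$$\mathbb E_\mu\big[R_t+V_{t+1}^\star(b(z,a,Z_{t+1}))\mid z,a\big]\le Q_t^\star(b(z),a).\tag{4}$$
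Together with (1) and the induction hypothesis, these inequalities give (2).

Now let $z$ have label $c\ne\bot$, and let $a=g_t(c)$. Every successor $z'$ has a label other than $\bot$. By fact 1, the left side of (4) equals $V_t^\star(b(z))$, and
$$V_{t+1}^\star(b(z'))\ge V_{t+1}^\star(b(z,a,z'))-e_{t+1}^\mu.$$
This gives (3).

Since $2E_t<\Delta$, fact 2 and (2)–(3) make $g_t(c)$ the unique greedy action at every state with label $c\neq\bot$. The greedy policy therefore follows the optimal controller. ∎

## B Proof of claims in Theorem 1

### B.1 Loan problems

The lower bounds use POMDPs without observations. A history is then a word $u$ of actions, and we write $\sigma(u)$ for its agent state. A word is *safe* if all its letters equal $1$.

Let $0<\Delta\le1/4$. Let $\Phi$ be a function on words with $|\Phi|\le1/4$ that vanishes on safe words and on words of length $T$. In a *loan problem*, the expected reward accumulated while playing $u$ is $W(u)=W_0(u)+\Phi(u)$, where $W_0$ is given below.

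| | Length less than $T$ | Length $T$ |
|---|---|---|
| Safe word | $0$ | $1$ |
| Unsafe word | $3/4$ | $1-\Delta$ |

Any such $W$ is realized by taking the word as the latent state. Then (A1) holds because $0\le W\le1$, and the constant action $1$ satisfies (A2) with gap $\Delta$. The term $\Phi$ is potential-based shaping [NHR99] and changes no true return. Its effect on (1) is related to the inconsistent backups studied in [LSB18].

Equation (1) is now a longest-path problem. The *model reward* of a word is the sum of $\mathbb E_\mu[R_t\mid Z_t=z,A_t=a]$ over its transitions $(z,a)$. The greedy policy plays a word of length $T$ with maximal model reward. Define
$$\phi_t^\mu(z,a)=\mathbb E_\mu[\Phi(A_{1:t})-\Phi(A_{1:t-1})\mid Z_t=z,A_t=a],$$
$$\Gamma(\mu)=\max_{u\in\mathcal A^T}\sum_{t=1}^T\phi_t^\mu(\sigma(u_{1:t-1}),u_t).$$

**Lemma 2.** If RQL succeeds under $\mu$, then $\Gamma(\mu)\le\Delta$.

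*Proof.* We first show that, for every transition $(z,a)$ at step $t$, some word ending with it has model reward at least $\mathbb E_\mu[W(A_{1:t})\mid z,a]$. This is clear for $t=1$. For $t>1$, the quantity $\mathbb E_\mu[W(A_{1:t-1})\mid z]$ is an average over the transitions entering $z$. By induction, some word reaching $z$ has at least this model reward. Append $a$, and use that $A_t$ is independent of the past given $Z_t$.

Suppose that an unsafe word of length $t<T$ has the same state as $1^t$, with $t$ minimal. By minimality, $1^t$ has model reward $0$, and the last transition of the unsafe word is used only by unsafe words. Some word ending with that transition therefore has model reward at least $1/2$. Appending ones gives a word with larger model reward than $1^T$, which contradicts success.

So safe words share their states with no other word. The increments of $W_0$ are then functions of $(t,Z_t,A_t)$, and the model reward of $u$ is $W_0(u)$ plus the sum of $\phi^\mu$ along $u$. This sum is zero for $1^T$, which has maximal model reward. Hence it is at most $\Delta$ for every other word of length $T$. ∎

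Two distinct words of the same length, less than $T$, *collide* if they have the same state and, at each shorter length, their prefixes are either identical or in different states. In other words, they fork once and first meet again at their ends.

**Lemma 3.** Let $0<\epsilon\le1/(2T)$. Suppose that RQL succeeds whenever all action probabilities are at least $\epsilon^2/|\mathcal A|$. Then colliding words satisfy
$$|\Phi(u)-\Phi(u')|\le\Delta+O(T^2\epsilon),$$
with an absolute implied constant. For an exploration-proof representation, $|\Phi(u)-\Phi(u')|\le\Delta$.

*Proof.* Extend $u$ and $u'$ to length $T$ by the same suffix $v$. Except at the fork, $uv$ and $u'v$ play the same action whenever they are in the same state. So some agent-state policy $\nu$ plays $uv$ with probability $\epsilon$ and $u'v$ otherwise. Put
$$\mu_t=(1-\epsilon^2)\nu_t+\epsilon^2\mu_t^0.$$
Under $\mu$, the word $uv$ has probability between $\epsilon/2$ and $2\epsilon$. Words other than $uv$ and $u'v$ have total probability at most $T\epsilon^2$.

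Condition on the transition that $uv$ uses at step $t$.

- If $t\le|u|$, then $A_{1:t}=u_{1:t}$ with probability $1-O(T\epsilon)$. This is because $u'v$ either has the same prefix or does not use this transition.
- If $t>|u|$, both words use the transition, and $A_{1:t}=(u'v)_{1:t}$ with probability $1-O(\epsilon)$.

The sum of $\phi^\mu$ along $uv$ thus telescopes to $\Phi(u)-\Phi(u')+O(T^2\epsilon)$. Apply Lemma 2, and then exchange $u$ and $u'$. ∎

### B.2 Choosing the debts

Let $|\mathcal A|=K$ and $\Delta=1/4$. On unsafe words shorter than $T$, choose $\Phi$ independently and uniformly from $\{\pm1/4\}$. Put $L=\lceil3n\log_2K\rceil+2$, and consider the following property.

**(P1)** There do not exist $L$ distinct unsafe words $x$ of length $n$, together with $L$ distinct words $w$ of length at most $n$, each with a lexicographically smaller partner $w'$ of the same length, such that $\Phi(xw)=\Phi(xw')$ for all $L^2$ pairs $(x,w)$.

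Fix such words and reveal $\Phi$ in lexicographic order. Each equality is decided by a fresh value $\Phi(xw)$, so all of them hold with probability $2^{-L^2}$. There are at most $(2K^{3n})^L$ choices of words and partners. Hence (P1) fails with probability at most $2^{-L}\le1/4$.

Let $j$ be the least integer with $K^j\ge2T\log_2K+2$. If $j<T-1$, we also require the following.

**(P2)** For any distinct unsafe words $x,x'$ of length $T-1-j$, some word $w$ of length $j$ has $\Phi(xw)\ne\Phi(x'w)$.

This fails with probability at most $K^{2T}2^{-K^j}\le1/4$. Fix a $\Phi$ with both properties.

At an unsafe word $u$, we have $Q^\star(u,a)=-\Phi(u)$ for every $a$. So $Q^\star$ depends on the history only through the step and the three-valued feature $\Phi$. With this non-recurrent feature in place of $Z_t$, backward induction in (1) gives $Q^\star$ under every exploration policy. This justifies the second row of the table in Section 1.

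### B.3 Proof of part (b)

Take an exploration-proof representation of size $N$. Unequal debts of unsafe words differ by $1/2$. By Lemma 3, colliding unsafe words therefore have equal debts. Taking $\epsilon$ to be a small constant times $T^{-2}$ already gives this, which justifies Remark 2.

Suppose that $N<K^n/L$. Then $N(L-1)<K^n-1$, so some state $z$ is reached by at least $L$ unsafe words $x$ of length $n$.

For words $w,w'$ of length at most $n$, whether $xw$ and $xw'$ collide depends on $x$ only through $z$. Call $w$ *redundant* if they collide for some lexicographically smaller $w'$. By (P1), there are at most $L-1$ redundant words.

We claim that at most $L$ words of length $n$ lead from $z$ to any given state $z'$. Write such a word as $w=yq$, where $y$ is its longest redundant prefix, or is empty if there is none. Then $q$ is the lexicographically least word leading from $\sigma(xy)$ to $z'$.

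To see this, suppose that a smaller word $q'$ did so. The words $xyq$ and $xyq'$ fork and later reach the same state. Cutting them at their first meeting after the fork gives a collision. This yields a redundant prefix of $w$ longer than $y$, a contradiction.

Thus $y$ and $z'$ determine $w$. There are at most $L$ choices of $y$, which proves the claim. The $K^n$ words of length $n$ therefore reach at least $K^n/L$ states from $z$, contradicting $N<K^n/L$.

Finally, $L\le3n\log_2K+3$, and a greedy policy that fails loses exactly $\Delta=1/4$. ∎

### B.4 Proof of part (c)

If $j\ge T-1$, the bound is trivial. Otherwise, suppose that distinct unsafe words $x,x'$ of length $T-1-j$ share a state. Then so do $xw$ and $x'w$, for the word $w$ given by (P2). Their final rewards are $-\Phi(xw)$ and $-\Phi(x'w)$, which differ by $1/2$. No prediction has error below $1/4$ for both. Hence
$$N\ge K^{T-1-j}-1\ge \frac{K^{T-2}}{2T\log_2K+2}-1.\qquad∎$$

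## C Proof of claims in Proposition 1 and Theorem 2

### C.1 A loan problem with few latent states

Let $\mathcal A=\{\pm1\}$, and let $k,B$ be positive integers with $(k+1)(B+1)\le T$. Put $J=\mathbf 1\{A_1=-1\}$. The next $k$ actions are the *keys* $X_1,\dots,X_k$.

These are followed by $B$ rounds. Each round has $k$ borrowing steps and one repayment step. At the $j$th borrowing step, action $w_j$ increases $\Phi$ by $JX_jw_j/(4k)$. The repayment step returns $\Phi$ to zero. No other step changes $\Phi$.

To realize this problem, draw a hidden index $I$ uniformly from $\{1,\dots,k\}$. In each round, the environment pays $JX_Iw_I/4$ at the $I$th borrowing step and takes it back at the repayment step. It also pays the increments of $W_0$. It stores only $I$, $J$, $X_I$, the current debt, and whether the word is safe. This takes $O(k)$ states per step. The accumulated reward stays in $[0,1]$, so (A1) holds.

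### C.2 Proof of Proposition 1

Take $B=1$, $k=\lfloor(T-2)/2\rfloor$, and $\Delta=1/T<1/(2k)$. Fix $A_1=-1$. In an exploration-proof representation of size $N$, some set $\mathcal X$ of at least $2^k/N$ key words leads to one state $z$. Some set $\mathcal W$ of at least $2^k/N$ borrowing words then leads from $z$ to one state.

Take $x\in\mathcal X$ and $w,w'\in\mathcal W$. Cut $w$ and $w'$ at all times at which their states agree. Each pair of pieces is either identical or, after a common prefix containing the keys $x$, a collision. The debts in such a collision differ by a multiple of $1/(2k)$, so Lemma 3 makes them equal. Summing over the pieces gives $\langle x,w-w'\rangle=0$.

We finish with the standard dimension argument for inner products [KN97]. The dimensions of the span of $\mathcal X$ and of the affine hull of $\mathcal W$ sum to at most $k$. An affine space of dimension $d$ contains at most $2^d$ vertices of the cube. Hence $4^k/N^2\le|\mathcal X||\mathcal W|\le2^k$, and $N\ge2^{k/2}\ge2^{(T-3)/4}$. ∎

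### C.3 Proof of Theorem 2(b)

We use a standard inequality (see [IMR14]). If $X_1,\dots,X_k$ are independent uniform signs and $V$ takes at most $M$ values, then
$$\sum_{i=1}^k\mathbb E\big[\mathbb E[X_i\mid V]^2\big]\le2\sum_{i=1}^k I(X_i;V)\le2\log M.\tag{5}$$
The first step is Pinsker's inequality. The second uses independence.

**Parameters.** Set
$$\beta=\kappa/2,\qquad k=\Big\lfloor\tfrac1{40}\sqrt{\kappa T/\Delta}\Big\rfloor,\qquad B=\Big\lfloor\frac T{k+1}\Big\rfloor-1.$$
If $k=0$, the asserted bound holds for every $N\ge1$, so any instance of C.1 will do. Otherwise $1\le k\le T/40$, so $B\ge T/(4k)$ and
$$B\beta\ge200\,k\Delta.\tag{6}$$

For $1\le i\le k$, let $\mu^i$ be uniform except that it chooses $X_i=1$ with probability $(1+\beta)/2$. Its likelihood ratio with respect to $\mu^0$ is $1+\beta X_i$, so it is $\kappa$-close to uniform.

Suppose that RQL succeeds under $\mu^0,\dots,\mu^k$, and put $\ell=\log(4N)$. We show that $\ell>\sqrt k/30$. This proves the theorem, since $k\ge\frac1{80}\sqrt{\kappa T/\Delta}$. Assume instead that $\ell\le\sqrt k/30$. Expectations and norms without a subscript for the policy are taken under $\mu^0$.

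**Step 1: success makes the total Bellman slack small.** For $0\le i\le k$, let $G_t^i(z)$ be the largest sum of $\phi^{\mu^i}$ along a path from $z$ to the end of the episode, with $G^i_{T+1}=0$. Define
$$D_t^i=G_t^i(Z_t)-\phi_t^{\mu^i}(Z_t,A_t)-G_{t+1}^i(Z_{t+1})\ge0.$$
Under $\mu^i$, the sum of $\phi^{\mu^i}$ over an episode has mean zero, because $\Phi$ starts and ends at zero. Lemma 2 gives $\mathbb E_{\mu^i}\sum_tD_t^i=\Gamma(\mu^i)\le\Delta$. Since $1+\beta X_i\ge1/2$,
$$\mathbb E\sum_t(D_t^i+D_t^0)\le3\Delta\qquad(1\le i\le k).\tag{7}$$

Fix a round, with borrowing actions $w_1,\dots,w_k$. Let $\zeta_j$ be the agent state just before $w_j$, and let $\zeta_{k+1}$ be the state just after $w_k$. Put
$$d_{ij}=\mathbb E_{\mu^i}[JX_j\mid\zeta_j]-\mathbb E[JX_j\mid\zeta_j]=\frac{\beta\,\mathrm{Cov}(JX_j,X_i\mid\zeta_j)}{1+\beta\,\mathbb E[X_i\mid\zeta_j]},$$
$$F_i=\sum_{j=1}^kw_jd_{ij},\qquad \bar w_i=\mathbb E[w_i\mid\zeta_1,\zeta_{k+1}].$$

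The sum of $\phi^{\mu^i}-\phi^{\mu^0}$ over the borrowing steps is $F_i/(4k)$. By telescoping, it equals a function of $(\zeta_1,\zeta_{k+1})$ plus the sum of $D_t^0-D_t^i$ over these steps. The variable $w_i-\bar w_i$ is orthogonal to every such function and is bounded by 2. Therefore
$$\mathbb E[F_i(w_i-\bar w_i)]\le8k\,\mathbb E\sum_{t\text{ in the round}}(D_t^i+D_t^0).\tag{8}$$

**Step 2: small memory makes the left side of (8) large.** Each $w_j$ is a uniform sign independent of the past, and $d_{ij}$ is determined before $w_j$. Hence
$$\mathbb E[F_iw_i]=\mathbb E\,d_{ii},\qquad\|F_i\|_2^2=\sum_j\mathbb E\,d_{ij}^2.$$
The denominator of $d_{ij}$ lies in $[1/2,3/2]$. Let $U$ be the agent state just after the keys. Each $\zeta_j$ is a function of $U$ and of later actions, which are independent of $(J,X_1,\dots,X_k)$.

For the diagonal terms,
$$\mathrm{Cov}(JX_i,X_i\mid\zeta_i)=\mathbb E[J\mid\zeta_i]-\mathbb E[JX_i\mid\zeta_i]\,\mathbb E[X_i\mid\zeta_i].$$
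This is nonnegative and at least $\mathbb E[J\mid\zeta_i]-|\mathbb E[X_i\mid\zeta_i]|$. Its mean is therefore at least $\frac12-\mathbb E|\mathbb E[X_i\mid U]|$. Applying (5) with $V=U$ gives
$$\frac1k\sum_i\mathbb E[F_iw_i]\ge\frac{2\beta}3\Big(\frac12-\sqrt{\frac{2\ell}k}\Big).\tag{9}$$

Next, let $\bar X_{ij}=\mathbb E[X_j\mid U,J,X_i]$. In $\mathrm{Cov}(JX_j,X_i\mid\zeta_j)$ we may replace $X_j$ by $\bar X_{ij}$. By Cauchy–Schwarz, the square of this covariance is at most $\mathbb E[\bar X_{ij}^2\mid\zeta_j]$. Applying (5) with $V=(U,J,X_i)$, which takes at most $4N$ values, gives
$$\|F_i\|_2^2\le8\beta^2\ell.\tag{10}$$

Finally, apply (5) to $w_1,\dots,w_k$ conditionally on $\zeta_1$, with $V=\zeta_{k+1}$. This gives $\frac1k\sum_i\|\bar w_i\|_2\le\sqrt{2\ell/k}$. Combining this with (9), (10), and $1\le\ell\le\sqrt k/30$, we obtain
$$\frac1k\sum_i\mathbb E[F_i(w_i-\bar w_i)]\ge\beta\Big(\frac13-\frac23\sqrt{\frac{2\ell}k}-\frac{4\ell}{\sqrt k}\Big)\ge\beta\Big(\frac13-\frac{5\ell}{\sqrt k}\Big)\ge\frac\beta6.\tag{11}$$

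**Step 3: summing over the rounds.** Average (8) over $i$ and sum over the $B$ rounds. By (7) and (11), $B\beta/6\le24k\Delta$. This contradicts (6). ∎

## D Limitations

The results concern one-step tabular RQL with deterministic updates of the agent state, where the step index is available to both the table and the exploration policy. Randomized updates, representations that merge different steps, and multi-step targets are not covered.

The upper bounds require an action gap and use the model to build the representation. They describe the limit of RQL and give no rate of convergence.

Theorem 2 locates the threshold for polynomial size up to logarithmic factors, but its two bounds do not determine the growth rate above that threshold.
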